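\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DP}{{\mathrm{DP}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mid}{\,\Vert\,}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Exact Price of R\'enyi Differential Privacy for E-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csillag and Mesquita showed that an e-value of log-sensitivity $\Delta$ can be released under $(\alpha,\epsilon)$-R\'enyi differential privacy while losing $\alpha\Delta^2/(4\epsilon)$ of its expected logarithm. We determine the smallest loss that can be guaranteed, among all private e-values. It is attained by multiplicative noise, and for every choice of parameters it is strictly below the losses of the biased Gaussian and Laplace mechanisms. For fixed $\alpha$ and bounded $\epsilon$, as $\Delta^2/\epsilon\to\infty$, it is asymptotic to
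\[
1.946\ldots\cdot\Delta\sqrt{\alpha/\epsilon}+\frac{\Delta\log(1+\Delta)}{\log(\alpha/(\alpha-1))},
\]
and an explicit mechanism built from the Airy function attains both constants. We also evaluate the loss up to absolute constants for all $\alpha\ge2$, $\epsilon\le1$ and $\Delta>0$. When $k$ e-values share a budget, the loss of each drops from order $k$ to order $\sqrt k$, with a sharp constant. As applications, we find the optimal private e-power up to $o(1)$ in every simple testing problem with bounded log-likelihood ratio, and its second-order term for testing a Gaussian mean.
\end{abstract}

\section{Introduction}

An e-value reports evidence against a hypothesis in a form that can be multiplied across studies, averaged under dependence, and compared with a threshold chosen after the fact. Its usual figure of merit is its \emph{e-power}, the expectation of its logarithm under the alternative. An e-value computed from personal records has to be randomized before publication, and this reduces its e-power.

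\citet{cm} gave a general way to randomize it: multiply by $e^{-\xi}$, where $\xi$ is Gaussian or Laplace noise, shifted to keep the product valid. The e-power then falls by the bias $\E[\xi]$. For log-sensitivity $\Delta$ and R\'enyi budget $(\alpha,\epsilon)$, their Gaussian noise has standard deviation $\sigma=\Delta\sqrt{\alpha/(2\epsilon)}$ and bias $\sigma^2/2$. Their Laplace noise is defined only when $\Delta$ is small enough relative to the budget. So when privacy is expensive, the known price is quadratic in the noise scale.

We show that the quadratic price is avoidable and identify the true one. Validity constrains an exponential moment of the noise, so it is governed by the rare occasions on which the noise inflates the evidence. R\'enyi privacy allows that tail to be doubly exponential. Good noise therefore lives almost entirely on a half-line, and its bias is linear in $\sigma$, plus a term of order $\Delta\log(1+\Delta)$ for the tail beyond the half-line. Our lower bounds apply to every private e-value, including those that are designed for one alternative and read the whole dataset.

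\paragraph{Our contributions}
\begin{itemize}
\item We characterize the optimal loss of e-power exactly, for all $\alpha>1$, $\epsilon>0$ and $\Delta>0$, as the value of a convex program over noise distributions. Neither earlier mechanism ever attains it (Theorem~\ref{thm:opt}).
\item We construct a biased Airy mechanism and prove that, for fixed $\alpha$ and bounded $\epsilon$, it is optimal up to a factor $1+o(1)$ whenever $\sigma\to\infty$ (Theorems~\ref{thm:airy} and~\ref{thm:sharp}). We also give a formula that is accurate up to absolute constants for all $\alpha\ge2$ and $\epsilon\le1$ (Theorem~\ref{thm:all}).
\item For $k$ e-values released together, we show that the optimal loss per e-value is asymptotic to $1.946\ldots\cdot\Delta\sqrt{\alpha k/\epsilon}$. The earlier guarantee was $\alpha k\Delta^2/(4\epsilon)$ (Theorem~\ref{thm:many}).
\item For testing $P$ against $Q$ from $n$ records, with bounded log-likelihood ratio, we prove that the optimal private e-power is $n\KL(Q\Mid P)-L+o(1)$ and identify $L$. For a Gaussian mean the loss has order $\sqrt{\log n}\,\log\log n$, and we find the constant (Theorems~\ref{thm:simple} and~\ref{thm:gauss}).
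\end{itemize}

\noindent\textbf{Related work.}
The results we improve are Theorems~3.1, 3.2 and~3.9 of \citet{cm}. Two later papers are closest. \citet{kgx} work under Gaussian differential privacy. They show that Gaussian noise is the only symmetric log-concave noise that exhausts the budget, and optimize its mean; the bias is again quadratic. \citet{jac} find the optimal e-power per record for simple hypotheses under pure differential privacy, with upper and lower bounds on the total e-power that are $O(\log n)$ apart. Neither paper treats R\'enyi privacy, where the entire loss is of lower order than $n$. \citet{sr} study the local model.

Several ingredients come from the literature on additive noise. \citet{gil} optimize R\'enyi private noise by convex programming, for symmetric costs. \citet{cactus} reduce general mechanisms to additive ones when the cost is a function of the error in a query. \citet{schr} connect small sensitivity to minimal Fisher information, and obtain a two-sided Airy density for absolute error; ours is the half-line analogue. Doubly exponential tails appear in the sinh-normal noise of \citet{tcdp}. Dividing a shift between two independent noises is in the spirit of \citet{fmtt}. The random-sign statistic in Lemma~\ref{lem:fisher} resembles tracing attacks \citep{trace}, and clipping a likelihood ratio before adding noise follows \citet{ckmsu}.

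\section{Background}

\subsection{Differential privacy}

Two datasets are neighbors if one is obtained from the other by adding a record or, under the other common convention, by replacing a record. Section~\ref{sec:main} holds under either convention. Section~\ref{sec:app} uses replacement. Throughout, $\alpha>1$, $\epsilon>0$, and
\[
\beta:=\alpha-1,\qquad h:=\log(\alpha/\beta),\qquad\text{so that}\qquad 1/\alpha<h<1/\beta .
\]

\begin{definition}[R\'enyi differential privacy; \citealp{rdp}]
Let $D_\alpha(\mu\Mid\nu)=\beta^{-1}\log\int(\d\mu/\d\nu)^\alpha\,\d\nu$ if $\mu\ll\nu$, and $\infty$ otherwise. A randomized algorithm $M$ is $(\alpha,\epsilon)$-R\'enyi differentially private, or $(\alpha,\epsilon)$-RDP, if $D_\alpha(M(D)\Mid M(D'))\le\epsilon$ for all neighbors $D,D'$.
\end{definition}

We use the following standard properties \citep{veh}. The divergence $D_\alpha$ is at least $\KL$, cannot increase under post-processing, adds over products, and is jointly lower semicontinuous under weak convergence on $\R^k$. Also, $e^{\beta D_\alpha}$ is jointly convex, because $(x,y)\mapsto x^\alpha y^{-\beta}$ is convex.

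If $D_\alpha(\mu\Mid\nu)\le\epsilon$ and $F\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int F^{\beta/\alpha}\,\d\mu\le\Bigl(e^\epsilon\int F\,\d\nu\Bigr)^{\beta/\alpha}.
\end{equation}
For indicators this is the probability preservation bound of \citet{rdp}. By induction, if $D_\alpha(\mu_{i-1}\Mid\mu_i)\le\epsilon$ for $i=1,\dots,j$, then every event $B$ satisfies
\begin{equation}\label{eq:chain}
-\log\mu_j(B)\le -e^{hj}\log\mu_0(B)+\beta\epsilon\,(e^{hj}-1).
\end{equation}

\subsection{E-values}

\begin{definition}[E-value and e-power]
A nonnegative, possibly randomized statistic $E(D)$ is a valid e-value for $H_0$ if $\E[E(D)]\le1$ under every distribution in $H_0$. Its e-power against an alternative is $\E[\log E(D)]$ under that alternative.
\end{definition}

The \emph{log-sensitivity} $\Delta_{\log}(E)$ of a positive, non-randomized e-value is the supremum of $|\log E(D)-\log E(D')|$ over neighbors. The mechanisms of \citet{cm} have the form
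\begin{equation}\label{eq:form}
E^\DP(D)=E(D)\,e^{-\xi},\qquad \xi\text{ independent of }D.
\end{equation}
Their \emph{biased Gaussian mechanism} takes $\xi\sim\mathcal N(\sigma^2/2,\sigma^2)$, where
\[
\sigma:=\Delta\sqrt{\alpha/(2\epsilon)}
\]
and $\Delta$ bounds the log-sensitivity. Their \emph{biased Laplace mechanism} takes Laplace noise whose scale $b$ solves $D_\alpha(\xi+\Delta\Mid\xi)=\epsilon$ and whose mean is $-\log(1-b^2)$. It is defined only if $b<1$. In both cases $\E[e^{-\xi}]=1$.

\section{Optimal Differentially Private E-Values}\label{sec:main}

We treat a single e-value first, and then procedures that use several. Proofs are in the appendices.

\subsection{Hypothesis testing}

\begin{definition}[Admissible noise]
Let $T=-T\subset\R^k$. A random vector $\xi\in\R^k$ is \emph{$T$-admissible} if
\[
\E[e^{-\xi_j}]\le1\quad(j=1,\dots,k),\qquad D_\alpha(\xi+t\Mid\xi)\le\epsilon\quad(t\in T).
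\]
Its \emph{bias} is $k^{-1}\sum_j\E[\xi_j]\in[0,\infty]$. Let $L(T)$ be the infimum of the bias over $T$-admissible vectors, with $\inf\emptyset=\infty$. Write
\[
L_k(\Delta):=L([-\Delta,\Delta]^k),\qquad L_k^\pm(\Delta):=L(\{-\Delta,\Delta\}^k)\le L_k(\Delta).
\]
\end{definition}

This is a convex program in the law of $\xi$. Although it only describes mechanisms of the form \eqref{eq:form}, its value limits all private e-values.

\begin{theorem}[Optimal mechanism]\label{thm:opt}
Let $\alpha>1$, $\epsilon>0$ and $\Delta>0$.
\begin{enumerate}
\item[(i)] The infimum $L_1(\Delta)$ is attained by some $\xi^\star$. For every null hypothesis and every e-value with $\Delta_{\log}(E)\le\Delta$, the product $E(D)e^{-\xi^\star}$ is a valid $(\alpha,\epsilon)$-RDP e-value. Its e-power is that of $E$ minus $L_1(\Delta)$.
\item[(ii)] For every $\eta>0$ there are a simple null, a simple alternative, and an e-value $E$ with finite e-power and $\Delta_{\log}(E)\le\Delta$, such that every $(\alpha,\epsilon)$-RDP e-value $M$ for that null, of any form, satisfies
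\[
\E[\log M(D)]\le\E[\log E(D)]-L_1(\Delta)+\eta
\]
under the alternative.
\item[(iii)] $L_1(\Delta)$ is strictly smaller than the bias of the biased Gaussian mechanism, and than that of the biased Laplace mechanism whenever the latter is defined.
\end{enumerate}
\end{theorem}

We do not have a closed form for $\xi^\star$, but two explicit distributions come close to it. Let $-\zeta$ be the largest zero of the Airy function $\Ai$, so $\zeta=2.3381\ldots$, and put
\[
\kappa:=4(\zeta/3)^{3/2}=2.752\ldots
\]
Let $A$ have density $\Ai(x-\zeta)^2/\Ai'(-\zeta)^2$ on $x>0$. Nonnegative noise preserves validity automatically, but the endpoint of its support would reveal the data. To hide the endpoint we use a symmetric variable $V_a$, $a>0$, with density proportional to $e^{-\phi_a(|v|)}$, where
\[
\phi_a(v):=\frac a2\Bigl(v+\frac{e^{hv}-1}{h}\Bigr).
\]
The growth rate $e^{hv}$ is the largest that \eqref{eq:chain} permits.

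\begin{theorem}[Biased Airy mechanism]\label{thm:airy}
There are constants $K$ and $C$, absolute for $\alpha\ge2$ and depending only on $\alpha$ otherwise, such that the following holds for all $\epsilon>0$ and $\Delta>0$. Let
\[
R_0=\sqrt{\frac{2\zeta\alpha}{3\epsilon}},\qquad R=R_0+K\alpha\log\Bigl(2+\frac{R_0}\alpha\Bigr),\qquad
\xi=\Delta\,(RA+V_h)+\log\E[e^{\Delta V_h}],
\]
with $A$ and $V_h$ independent. Then $\xi$ is $[-\Delta,\Delta]$-admissible, so $E(D)e^{-\xi}$ is a valid $(\alpha,\epsilon)$-RDP e-value whenever $\Delta_{\log}(E)\le\Delta$. Its loss of e-power is
\begin{equation}\label{eq:airybias}
\E[\xi]\le\kappa\sigma+\frac\Delta h\log\Bigl(1+\frac\Delta h\Bigr)+C\alpha\Delta\log\Bigl(2+\frac1{\alpha\epsilon}\Bigr).
\end{equation}
\end{theorem}

Both leading terms are necessary, and they add.

\begin{theorem}[Sharp constants]\label{thm:sharp}
Fix $\alpha>1$ and $\epsilon_0<\infty$, and let $\Delta>0$ and $\epsilon\in(0,\epsilon_0]$ vary arbitrarily.
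\begin{enumerate}
\item[(i)] If $\sigma\to\infty$, then $L_1(\Delta)$, $L_1^\pm(\Delta)$ and the bias of the Airy mechanism are all
\[
(1+o(1))\Bigl(\kappa\sigma+\frac{\Delta\log(1+\Delta)}{h}\Bigr).
\]
\item[(ii)] If $\sigma\to0$ and $\epsilon\to0$, then $L_1(\Delta)$ and $L_1^\pm(\Delta)$ are $(1+o(1))\,\sigma^2/2$.
\end{enumerate}
\end{theorem}

In case (i) the optimal loss is $O(\sigma\log\sigma)$, against $\sigma^2/2$ for the Gaussian mechanism. The Laplace mechanism is eventually undefined there: $b<1$ forces $\epsilon\ge\KL(\xi+\Delta\Mid\xi)>\Delta+e^{-\Delta}-1$, which keeps $\sigma$ bounded. Case (ii) shows that the Gaussian mechanism is asymptotically optimal when both the budget and the loss are small.

The next result is non-asymptotic and also tracks the order $\alpha$.

\begin{theorem}[The price up to absolute constants]\label{thm:all}
There are absolute constants $c,C>0$ such that $c\,\Phi\le L_1^\pm(\Delta)\le L_1(\Delta)\le C\,\Phi$ for all $\alpha\ge2$, $0<\epsilon\le1$ and $\Delta>0$, where
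\[
\Phi:=\begin{cases}
\min\{\sigma^2,\sigma\}+\alpha\Delta\log(1+\alpha\Delta), & \alpha\epsilon\le1,\\[4pt]
(\Delta/\epsilon)^2\,\log\bigl(1+\min\{\alpha\epsilon,\ \epsilon/(\epsilon-\Delta)\}\bigr), & \alpha\epsilon>1,\ \Delta<\epsilon,\\[4pt]
\log(1+\alpha\epsilon)+\alpha(\Delta-\epsilon)\log(\Delta/\epsilon), & \alpha\epsilon>1,\ \Delta\ge\epsilon.
\end{cases}
\]
For $\alpha\epsilon\le16$ the upper bound is achieved by the better of the Gaussian and Airy mechanisms. For $\alpha\epsilon>16$ it is achieved by $\xi=\Delta V_a+\log\E[e^{\Delta V_a}]$ with $a=\epsilon-2/\beta$.
\end{theorem}

For large $\alpha\epsilon$ there is thus a transition at $\Delta=\epsilon$. At $\Delta=\epsilon/2$, $\epsilon$ and $2\epsilon$ the price has order $1$, $\log(\alpha\epsilon)$ and $\alpha\epsilon$, respectively. The Gaussian mechanism pays order $\alpha\epsilon$ at all three points.

For practical use, the following mechanism has the same kind of thin tail and is calibrated in closed form.

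\begin{proposition}[Biased Gamma mechanism]\label{prop:gamma}
For $t<h$ let $d(t)=-t-\beta^{-1}\log(\alpha-\beta e^t)$. Choose $r>\Delta/h$ and $0<\nu\le\epsilon/d(\Delta/r)$, and draw $G\sim\mathrm{Gamma}(\nu,1)$ independently of the data. If $\Delta_{\log}(E)\le\Delta$, then
\[
E^\DP(D)=E(D)\cdot G^r\,\frac{\Gamma(\nu)}{\Gamma(\nu+r)}
\]
is a valid $(\alpha,\epsilon)$-RDP e-value. It loses $\log\frac{\Gamma(\nu+r)}{\Gamma(\nu)}-r\frac{\Gamma'(\nu)}{\Gamma(\nu)}$ in e-power.
\end{proposition}

\subsection{Algorithms atop e-values}

Confidence intervals, conformal prediction and multiple testing use $k$ e-values computed from one dataset. Theorem~3.9 of \citet{cm} gives each of them the budget $\epsilon/k$. With Gaussian noise each then loses $\sigma_k^2/2$, where
\[
\sigma_k:=\Delta\sqrt{\alpha k/(2\epsilon)}.
\]
We find the optimal loss, allowing arbitrary dependence between the $k$ outputs.

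\begin{theorem}[Many e-values]\label{thm:many}
Let $\alpha>1$, $\epsilon>0$, $\Delta>0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] The infimum $L_k(\Delta)$ is attained by some $\xi^\star$ with equal coordinate means. If $E_1,\dots,E_k$ are e-values for their respective nulls, each of log-sensitivity at most $\Delta$, then $(E_je^{-\xi^\star_j})_{j\le k}$ is an $(\alpha,\epsilon)$-RDP vector of valid e-values. Each loses $L_k(\Delta)$ in e-power.
\item[(ii)] For every $\eta>0$ there are $k$ simple nulls, such e-values for them, and one alternative, for which every $(\alpha,\epsilon)$-RDP vector of valid e-values loses at least $L_k(\Delta)-\eta$ on average over $j$.
\item[(iii)] Fix $\alpha$ and $\epsilon_0$, and let $k$, $\Delta$ and $\epsilon\le\epsilon_0$ vary. If $\sigma_k\to\infty$, then $L_k(\Delta)$ and $L_k^\pm(\Delta)$ are
\[
(1+o(1))\Bigl(\kappa\sigma_k+\frac{\Delta\log(1+\Delta)}h\Bigr),
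\]
and independent Airy mechanisms with budgets $\epsilon/k$ achieve this. If $\sigma_k\to0$ and $\epsilon/k\to0$, both are $(1+o(1))\,\sigma_k^2/2$.
\end{enumerate}
\end{theorem}

In particular, for fixed $\alpha,\epsilon,\Delta$ and $k\to\infty$, the optimal loss per e-value is asymptotic to $(\kappa/\sqrt2)\,\Delta\sqrt{\alpha k/\epsilon}$, where $\kappa/\sqrt2=1.946\ldots$

\section{Applications}\label{sec:app}

For distributions $P$ and $Q$ on records, let $\OPT_n$ be the supremum of the e-power against $Q^n$ over all $(\alpha,\epsilon)$-RDP e-values for $P^n$. Without privacy the answer is $n\KL(Q\Mid P)$, attained by the likelihood ratio.

\subsection{Simple hypotheses}

The lower bounds above hold problem by problem, as well as in the worst case.

\begin{theorem}[Optimal private e-power]\label{thm:simple}
Let $P\ne Q$ be mutually absolutely continuous, with $\KL(Q\Mid P)<\infty$. Let $\mathcal R$ be the support of the law of $\log(\d Q/\d P)$ under $Q$, and let $T=\mathcal R-\mathcal R$. Then $n\KL(Q\Mid P)-\OPT_n\le L(T)$ for every $n$, and
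\[
\lim_{n\to\infty}\bigl(n\KL(Q\Mid P)-\OPT_n\bigr)=L(T).
\]
The limit is finite if and only if $\mathcal R$ has finite diameter $\Delta$. In that case it lies between $L_1^\pm(\Delta)$ and $L_1(\Delta)$, and it equals $L_1(\Delta)$ if $\mathcal R$ is an interval.
\end{theorem}

Theorems~\ref{thm:sharp} and~\ref{thm:all} therefore evaluate the limiting price of privacy for every such pair with bounded log-likelihood ratio.

\subsection{Testing a Gaussian mean}

The Gaussian likelihood ratio has infinite log-sensitivity, so it must be clipped before \eqref{eq:form} applies. Clipping the records at distance $\sqrt{2\log n}$ beyond the two means costs $O(1)$. If the means differ by $\theta$, the biased Gaussian mechanism then costs $(2+o(1))\,\alpha\theta^2\epsilon^{-1}\log n$. The Airy mechanism costs much less, and is optimal.

\begin{theorem}[Gaussian mean]\label{thm:gauss}
Fix $\alpha>1$ and $\epsilon,\theta>0$. For $P=\mathcal N(0,1)$ and $Q=\mathcal N(\theta,1)$,
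\[
\OPT_n=\frac{n\theta^2}2-(1+o(1))\,\frac{\theta\sqrt{2\log n}\,\log\log n}{\log(\alpha/(\alpha-1))}.
\]
\end{theorem}

The leading term of the loss does not depend on $\epsilon$.

\subsection{A numerical comparison}

The confidence intervals of \citet{cm} use $k=50$ e-values, with $\alpha\in\{2,10,50\}$ and budgets down to $\epsilon=0.1$. This leaves $0.002$ for each e-value. The table shows the loss at that budget for $\Delta=1$. For the Gamma mechanism we take $\nu=1$ and an integer $r$ with $d(1/r)\le0.002$, so the loss is $\log r!+0.5772\ldots\cdot r$.

\begin{center}
\begin{tabular}{cccc}
\toprule
$\alpha$ & Biased Gaussian & Biased Laplace & Biased Gamma\\
\midrule
2 & 250 & undefined & 64.9 \ ($r=23$)\\
10 & 1250 & undefined & 195.5 \ ($r=54$)\\
50 & 6250 & undefined & 586.6 \ ($r=131$)\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Multiplicative noise is a minimax optimal way to make e-values R\'enyi private. When the budget is tight, the noise should be skewed and have a very thin tail on the side that inflates the evidence. This replaces a quadratic loss of e-power by a nearly linear one, with constants that cannot be improved.

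Our guarantees concern a prescribed order $\alpha$, as do the theorems we improve. They carry over to smaller orders, but unlike Gaussian noise, the new noises do not give finite guarantees at all larger orders. A closed form for the exact minimizer remains open, as does a version of Theorem~\ref{thm:all} that is uniform in $k$.

\appendix

\section{Proofs from the main text}

The letters $c,C$ denote positive constants that may change from line to line. If $\E[e^Z]\le1$ and $b=-\E[Z]$, then
\begin{equation}\label{eq:basic}
\E[Z_+]\le1,\qquad \E[Z_-]\le b+1,\qquad b\ge\E[e^Z-1-Z]\ge0 .
\end{equation}
For a real variable $W$ with positive density $p$ we write
\[
H_W(t)=H_p(t):=e^{\beta D_\alpha(W+t\Mid W)}=\int p(x)^\alpha p(x+t)^{-\beta}\,\d x .
\]

\subsection{Reduction to multiplicative noise}

The idea is to regard the logarithm of the ratio between any private e-value and the likelihood ratio as noise. In a large sample, one record can shift the log-likelihood ratio while barely changing the law of the data. This forces the noise to be admissible in the limit.

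\begin{lemma}[Compactness]\label{lem:compact}
Let $T=-T\subset\R^k$, and let $Z_n\in\R^k$ be random vectors with $\E[e^{Z_{n,j}}]\le1$ for all $j$. Suppose that for each $t\in T$ there are $Y_n$ with $D_\alpha(Y_n\Mid Z_n)\le\epsilon$, such that $Y_n\Rightarrow Z+t$ along every subsequence on which $Z_n\Rightarrow Z$. If $b:=\liminf_n\bigl(-k^{-1}\sum_j\E[Z_{n,j}]\bigr)$ is finite, then some $T$-admissible vector has bias at most $b$.
\end{lemma}

\begin{proof}
Pass to a subsequence realizing $b$. By \eqref{eq:basic} it is bounded in $L^1$, so a further subsequence converges weakly to some $Z$. Fatou's lemma gives $\E[e^{Z_j}]\le1$. The exponential moment bound makes the positive parts uniformly integrable, and Fatou's lemma applies to the negative parts. Hence $-k^{-1}\sum_j\E[Z_j]\le b$. Lower semicontinuity gives $D_\alpha(Z+t\Mid Z)\le\epsilon$ for each $t\in T$. Since $T=-T$, the vector $-Z$ is $T$-admissible.
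\end{proof}

\begin{lemma}[Moving one record]\label{lem:move}
Let $U,U'$ be sets of records with $Q$-probabilities $\pi,\pi'>0$.
\begin{enumerate}
\item[(a)] Let $X\sim Q^n$ and $U\cap U'=\emptyset$. Form $X'$ by replacing a uniformly chosen record of $X$ that lies in $U$ by an independent draw from $Q(\cdot\mid U')$. If there is no such record, let $X'=X$. Then $\TV(X',X)\le(n\pi')^{-1/2}+(n\pi)^{-1/2}+(n\pi)^{-1}$.
\item[(b)] Let $X$ consist of a $\mathrm{Poisson}(n)$ number of independent draws from $Q$. Form $X'$ by inserting an independent draw from $Q(\cdot\mid U')$ at a uniform position. Then $\TV(X',X)\le(n\pi')^{-1/2}$.
\end{enumerate}
Here $\TV$ compares laws. In both cases the law of $X'$ is absolutely continuous with respect to that of $X$.
\end{lemma}

\begin{proof}
Let $N$ and $N'$ count the records in $U$ and $U'$, and put $B=(N+1)/(n\pi)$ and $B'=N'/(n\pi')$. In (a), sum over the position of the new record. This shows that the law of $X'$, restricted to the event that a replacement occurs, has density $\pi N'/(\pi'(N+1))=B'/B$ with respect to $Q^n$. Therefore
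\[
\TV(X',X)\le\E(1-B'/B)_+\le\E(1-B')_++\E(B-1)_+ ,
\]
and the variance bounds $\operatorname{Var}N\le n\pi$ and $\operatorname{Var}N'\le n\pi'$ give the claim. In (b), the same sum shows that the density is $B'$, which has mean $1$ and variance $1/(n\pi')$.
\end{proof}

\begin{lemma}[Converse for arbitrary mechanisms]\label{lem:converse}
Let $Q,P_1,\dots,P_k$ be mutually absolutely continuous. Suppose $\ell=(\log \d Q/\d P_j)_{j\le k}$ is $Q$-integrable, let $\mathcal R\subset\R^k$ be the support of its law, and put $S(D)=\sum_{x\in D}\ell(x)$. Consider either
\begin{enumerate}
\item[(a)] samples of size $n$, neighbors by replacement, and $T=\mathcal R-\mathcal R$; or
\item[(b)] samples of $\mathrm{Poisson}(n)$ size, neighbors by addition, and $T=\mathcal R$, assumed symmetric.
\end{enumerate}
Let $M_n$ be $(\alpha,\epsilon)$-RDP, with $j$th coordinate an e-value for sampling from $P_j$. Then, for $X$ sampled from $Q$,
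\[
\liminf_{n\to\infty}\frac1k\sum_j\E\bigl[S_j(X)-\log M_{n,j}(X)\bigr]\ge L(T).
\]
\end{lemma}

\begin{proof}
We may discard those $n$ for which the average is infinite. Then $Z_n:=\log M_n(X)-S(X)$ is almost surely finite. In both models $e^{S_j}$ is the likelihood ratio of the sample, so $\E[e^{Z_{n,j}}]$ is the mean of $M_{n,j}$ under the $j$th null, and is at most $1$.

Fix $t\in T$. If $t=0$, take $Y_n=Z_n$. Otherwise, in case (a), write $t=y'-y$ with $y,y'\in\mathcal R$. Let $U_n$ and $U'_n$ be the preimages under $\ell$ of balls around $y$ and $y'$. Let the radii tend to zero slowly enough that $nQ(U_n)\to\infty$ and $nQ(U'_n)\to\infty$. In case (b), define $U_n'$ in the same way with $y'=t$. For large $n$, Lemma~\ref{lem:move} provides $X'$, equal to $X$ or a neighbor of it, with
\[
\TV(X',X)\to0,\qquad S(X')-S(X)\to t\ \text{ in probability}.
\]
Put $Y_n=\log M_n(X')-S(X)$. Given $(X,X')$, the laws of $Y_n$ and $Z_n$ are those of $\log M_n(X')$ and $\log M_n(X)$, translated by the same vector. Privacy and joint convexity give $D_\alpha(Y_n\Mid Z_n)\le\epsilon$. Moreover,
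\[
Y_n=\bigl[\log M_n(X')-S(X')\bigr]+\bigl[S(X')-S(X)\bigr].
\]
The law of the first bracket is within $o(1)$ of that of $Z_n$ in total variation, and the second bracket tends to $t$. Lemma~\ref{lem:compact} now applies.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii) of Theorems~\ref{thm:opt} and~\ref{thm:many}]
Independent $\mathcal N(\sigma_k^2/2,\sigma_k^2)$ coordinates are admissible, so
\begin{equation}\label{eq:gaussub}
L_k(\Delta)\le\sigma_k^2/2<\infty .
\end{equation}
Apply Lemma~\ref{lem:compact} to $Z_n=-\xi_n$ and $Y_n=Z_n+t$, where $(\xi_n)$ is a minimizing sequence. This gives a minimizer $\xi^\star$. Permuting its coordinates at random equalizes their means, and preserves admissibility by joint convexity.

For any admissible $\xi$, independence gives $\E[E_je^{-\xi_j}]\le\E[E_j]\le1$ under the $j$th null, and the e-power falls by $\E[\xi_j]$. For neighbors $D,D'$, the divergence between the outputs equals $D_\alpha(\xi+t\Mid\xi)$, where $t_j=\log E_j(D')-\log E_j(D)\in[-\Delta,\Delta]$. This proves (i).

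For (ii), let records lie in $[-w,w]^k$, with $w=\Delta/2$ under replacement and $w=\Delta$ under addition. Let $Q$ have density proportional to $\exp(\sum_jx_j/2)$, and let $\d P_j=e^{-x_j}\d Q$. The symmetry $x_j\mapsto-x_j$ shows that $P_j$ is a probability measure. Here $\ell(x)=x$, the e-values $E_j=e^{S_j}$ have log-sensitivity $\Delta$, and $T=[-\Delta,\Delta]^k$. Apply Lemma~\ref{lem:converse} to mechanisms within $\eta/2$ of optimal, and take $n$ large.
\end{proof}

Part (iii) of Theorem~\ref{thm:opt} is proved in Appendix~\ref{app:strict}.

\subsection{The explicit mechanisms}

Let $g(y)=y\log y-y+1$ for $y\ge1$, and $g(y)=0$ for $y<1$. Since $g(y)=\int_1^y\log x\,\d x$ and the logarithm is concave and increasing,
\begin{equation}\label{eq:g}
\tfrac12(y-1)\log y\le g(y)\le(y-1)\log y\qquad(y\ge1).
\end{equation}

\begin{lemma}[The tail noise]\label{lem:tail}
Let $a\ge h$ and $\Delta>0$. Then
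\begin{align}
H_{V_a}(t)&\le4\,e^{a(\beta+1/h)/2} &&(|t|\le1),\label{eq:tailH}\\
\log\E[e^{\Delta V_a}]&\le\frac a{2h}\,g\Bigl(\frac{2\Delta}a-1\Bigr)+\log\bigl(4\sqrt{\pi a/h}\bigr),\label{eq:tailM}\\
\E[e^{\Delta V_a}]&\le1+\frac{2\Delta^2}{a^2-\Delta^2} &&(\Delta<a).\label{eq:tailS}
\end{align}
In particular, $H_{V_h}(t)\le4e$ for $|t|\le1$, and $\log\E[e^{\Delta V_h}]\le(\Delta/h)\bigl(3+\log(1+\Delta/h)\bigr)$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_a$. Integrals in this proof are over $(0,\infty)$. We have $\int\phi'e^{-\phi}=1$, $\phi'(0)=a$ and $\phi''\le h\phi'$. Integration by parts gives
\[
\int(\phi')^2e^{-\phi}=a+\int\phi''e^{-\phi}\le a+h\le2a.
\]
By Cauchy--Schwarz, $\int e^{-\phi}\ge1/(2a)$. So the density of $V_a$ is $c_ae^{-\phi(|v|)}$ with $c_a\le a$.

Because $\beta e^h=\alpha$, the exponential terms cancel in
\[
\beta\phi(v+1)-\alpha\phi(v)=\tfrac a2\,(\beta+1/h-v).
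\]
As $\phi$ is increasing, $H_{V_a}(t)\le2a\int e^{\beta\phi(v+1)-\alpha\phi(v)}\,\d v$. This is \eqref{eq:tailH}.

The maximum of $\Delta v-\phi(v)$ over $v\ge0$ is $\frac a{2h}g(2\Delta/a-1)$, attained at some $v_0$. Since $\phi''\ge ah/2$, the function lies below its maximum by at least $ah(v-v_0)^2/4$. Inserting this in $\E[e^{\Delta V_a}]\le2a\int e^{\Delta v-\phi(v)}\,\d v$ gives \eqref{eq:tailM}. Since $\phi(v)\ge av$, we also have $\E[e^{\Delta V_a}]-1\le2a\int(\cosh\Delta v-1)e^{-av}\,\d v$, which is \eqref{eq:tailS}.

Now let $a=h$. The bound on $H_{V_h}$ follows from $h\beta<1$. For $\Delta\ge h$, \eqref{eq:tailM} and $\log(4\sqrt\pi)<2$ give $\log\E[e^{\Delta V_h}]\le(\Delta/h)\log(2\Delta/h)+2$, which implies the claim. At $\Delta=h$, \eqref{eq:tailM} gives the bound $2$, so convexity in $\Delta$ gives the bound $2\Delta/h$ for $\Delta\le h$.
\end{proof}

We need a few facts about $A$. Its density is $f=\psi^2$, where $\psi(x)=\Ai(x-\zeta)/\Ai'(-\zeta)$. The function $\psi$ is positive on $(0,\infty)$ and satisfies $\psi(0)=0$, $\psi'(0)=1$ and $\psi''=y\psi$, where $y=x-\zeta$. The identities
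\[
(y\psi^2-\psi'^2)'=\psi^2,\qquad (y^2\psi^2-y\psi'^2+\psi\psi')'=3y\psi^2
\]
give $\int_0^\infty\psi^2=1$ and $\int_0^\infty\psi'^2=-\int_0^\infty y\psi^2=\zeta/3$. With the score $s=f'/f=2\psi'/\psi$, we obtain
\begin{equation}\label{eq:airy}
\E[A]=\frac{2\zeta}3,\qquad I:=\E[s(A)^2]=\frac{4\zeta}3,\qquad -s'(x)-\frac{s(x)^2}2=2(\zeta-x).
\end{equation}
Thus $\kappa=\E[A]\sqrt I$ and $R_0^2=\alpha I/(2\epsilon)$. We have $s(x)\sim2/x$ at $0$, and the classical asymptotics of $\Ai$ give $s(x)\sim-2\sqrt x$ at infinity. Hence, with $q(x)=x+1/x$,
\begin{equation}\label{eq:airybounds}
|s|\le Cq,\qquad |s'|\le Cq^2,\qquad f(x)\le Cx^2e^{-2x}\qquad\text{on }(0,\infty).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:airy}]
Since $A\ge0$ and $V_h$ is symmetric, $\E[e^{-\xi}]\le1$. Also $\E[\xi]=\Delta R\,\E[A]+\log\E[e^{\Delta V_h}]$ and $\Delta R_0\E[A]=\kappa\sigma$. So \eqref{eq:airybias} follows from Lemma~\ref{lem:tail} and $1/h<\alpha$. It remains to prove that $W=RA+V_h$ satisfies $D_\alpha(W+t\Mid W)\le\epsilon$ for $|t|\le1$. The constants $C$ below are absolute and do not depend on $K$. By enlarging $K$ we may assume that $R/\alpha$ exceeds any given absolute constant, in particular $4$.

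\textbf{Dividing the shift.} Put $\tau=t/R$ and $x_0=2\alpha/R\le1/2$. Since $|\tau|/x_0\le1/(2\alpha)$, the map $\Theta(x)=x+\tau\min\{x/x_0,1\}$ is an increasing bijection of $(0,\infty)$. Let $\tilde A$ have density $\tilde f=(f\circ\Theta)\,\Theta'$ and be independent of $V_h$. Then $\Theta(\tilde A)$ has the law of $A$, so $W-t$ has the law of
\[
R\tilde A+\bigl(V_h-t(1-\tilde A/x_0)_+\bigr).
\]
Apply post-processing to the pairs $(A,V_h)$ and $(\tilde A,\,V_h-t(1-\tilde A/x_0)_+)$. With $\delta=\log(f/\tilde f)$, this gives
\[
H_W(t)\le\int_0^\infty fe^{\beta\delta}\,H_{V_h}\bigl(t(1-x/x_0)_+\bigr)\,\d x\le\int_0^\infty fe^{\beta\delta}+4e\int_0^{x_0}fe^{\beta\delta}.
\]
Taylor's theorem gives $e^{\beta\delta}-\alpha+\beta e^{-\delta}\le\frac{\alpha\beta}2\delta^2e^{\alpha|\delta|}$. Since $\int f=\int fe^{-\delta}=1$, it follows that
\begin{equation}\label{eq:split}
H_W(t)-1\le\frac{\alpha\beta}2\int_0^\infty f\,\delta^2e^{\alpha|\delta|}+4e\int_0^{x_0}fe^{\beta\delta}.
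\end{equation}

\textbf{Region 1: $x<x_0$.} Here $\Theta(x)=(1+\tau/x_0)x<1$, and $|s(y)|\le C/y$ on $(0,1)$. So $|\delta|\le C|\log(1+\tau/x_0)|\le C/\alpha$. This region contributes at most $C\int_0^{x_0}f\le C\alpha^3/R^3$ to \eqref{eq:split}.

\textbf{Region 2: $x>x_0$.} Here $\delta(x)=-\int_x^{x+\tau}s$ and $|\tau|\le1/R\le x/2$. By \eqref{eq:airybounds}, $|\delta|\le Cq/R$ and $|\delta+\tau s|\le Cq^2/R^2$. Hence $\delta^2\le s^2/R^2+Cq^3/R^3$. Also, once $R/\alpha$ is large enough,
\[
\alpha|\delta|\le\frac{C\alpha}{Rx_0}+\frac{C\alpha x}R\le C+x .
\]
Using $e^y\le1+ye^y$, we get $\delta^2e^{\alpha|\delta|}\le s^2/R^2+C\alpha q^3e^x/R^3$. Finally, \eqref{eq:airybounds} gives $\int_{x_0}^\infty fq^3e^x\le C\log(R/\alpha)$.

\textbf{Conclusion.} The two regions give $H_W(t)-1\le\alpha\beta I/(2R^2)+C\alpha^3R^{-3}\log(R/\alpha)$. Since $\beta D_\alpha\le H_W-1$,
\[
D_\alpha(W+t\Mid W)\le\epsilon\,\frac{R_0^2}{R^2}\Bigl(1+\frac{C_1\alpha\log(R/\alpha)}R\Bigr),\qquad C_1=C\,\frac\alpha\beta .
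\]
We have $R/\alpha\le(1+K)(2+R_0/\alpha)$. Choose $K$ so large that $K\ge C_1(1+\log_2(1+K))$; for $\alpha\ge2$ an absolute $K$ suffices. Then $C_1\alpha\log(R/\alpha)\le R-R_0$. With $\rho=R_0/R\le1$, the divergence is at most $\epsilon\rho^2(2-\rho)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Validity and the loss follow from $\E[G^r]=\Gamma(\nu+r)/\Gamma(\nu)$ and $\E[\log G]=\Gamma'(\nu)/\Gamma(\nu)$. For $t<h$, a Gamma integral gives $H_{\log G}(t)=\bigl(e^{-\beta t}/(\alpha-\beta e^t)\bigr)^\nu$. That is, $D_\alpha(\log G+t\Mid\log G)=\nu d(t)$. Now $d(0)=0$ and $d'(t)=\alpha(e^t-1)/(\alpha-\beta e^t)$. For $0\le t<h$,
\[
d'(t)\ge\alpha(e^t-1)\ge\alpha(1-e^{-t})\ge|d'(-t)|.
\]
So the maximum of $\nu d(t)$ over $|t|\le\Delta/r$ is $\nu d(\Delta/r)\le\epsilon$.
\end{proof}

\subsection{Sharp constants}

The first lemma produces the term $\Delta\log\Delta/h$, and the second produces $\kappa\sigma_k$.

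\begin{lemma}[Rescaling]\label{lem:scale}
The ratio $L_k^\pm(\Delta)/\Delta$ is nondecreasing in $\Delta$. For every integer $j\ge0$,
\[
L_k^\pm(\Delta)\ge\sum_{i=0}^{j-1}(\Delta-\epsilon e^{hi})_++e^{hj}L_k^\pm(e^{-hj}\Delta).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be $\{\pm\Delta\}^k$-admissible and let $0<\rho\le1$. Put $c_l=\log\E[e^{-\rho\xi_l}]$. Then $(\rho\xi_l+c_l)_{l\le k}$ is $\{\pm\rho\Delta\}^k$-admissible. Jensen's inequality gives $c_l\le0$, so $L_k^\pm(\rho\Delta)\le\rho L_k^\pm(\Delta)$.

Now take $\rho=\beta/\alpha=e^{-h}$. Apply \eqref{eq:holder} to the laws of $\xi_l-\Delta$ and $\xi_l$, with $F(x)=e^{-x}$. This gives $\rho\Delta+c_l\le\rho\epsilon$. Hence $L_k^\pm(\Delta)\ge(\Delta-\epsilon)_++e^hL_k^\pm(e^{-h}\Delta)$, and the claim follows by iteration.
\end{proof}

\begin{lemma}[A Fisher information bound]\label{lem:fisher}
For every smooth, compactly supported $w:\R\to\R$ there are $c_w,C_w>0$ with the following property. Let $\xi$ be $\{\pm\Delta\}^k$-admissible, let $J$ be an independent uniform index, and let $X=\xi_J/r$, where $r>0$ and $\alpha\Delta/r\le c_w$. Then
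\[
\E\Bigl[-w'(X)-\tfrac12w(X)^2\Bigr]\le\frac{r^2}{2\sigma_k^2}+C_w\frac{\alpha\Delta}r .
\]
\end{lemma}

\begin{proof}
Put $\eta=\Delta/r$ and $\rho=\beta/\alpha$, and take $c_w$ small enough that $\alpha\eta\|w\|_\infty\le1/2$. For $v\in\{\pm1\}^k$ define
\[
F_v(x)=\prod_{j=1}^k\bigl(1+v_j\alpha\eta\,w(x_j/r)\bigr).
\]
The average of $F_v(x)$ over $v$ is $1$. By \eqref{eq:holder}, $\E[F_v(\xi-\Delta v)^\rho]\le(e^\epsilon\,\E[F_v(\xi)])^\rho$. Averaging over $v$ and using concavity gives
\[
\E\prod_{j=1}^k\Psi(\xi_j/r)\le e^{\rho\epsilon},\qquad
\Psi(x):=\frac{(1+\alpha\eta\,w(x-\eta))^\rho+(1-\alpha\eta\,w(x+\eta))^\rho}2 .
\]
By Jensen's inequality, $k\,\E[\log\Psi(X)]\le\rho\epsilon$. No independence between coordinates is needed.

Since $1-\rho=1/\alpha$, for $|y|\le1/2$ we have $(1+y)^\rho=1+\rho y-\rho y^2/(2\alpha)+O(\rho|y|^3/\alpha)$. Expanding $w(x\pm\eta)$ as well, we find that for small $c_w$, uniformly in $x$,
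\[
\log\Psi(x)=\rho\alpha\eta^2\Bigl(-w'(x)-\tfrac12w(x)^2+O_w(\alpha\eta)\Bigr).
\]
The claim follows because $\epsilon/(k\alpha\eta^2)=r^2/(2\sigma_k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} and Theorem~\ref{thm:many}(iii)]
The former is the case $k=1$ of the latter. Constants may depend on $\alpha$ and $\epsilon_0$. Note that $\alpha\Delta/\sigma_k=\sqrt{2\alpha\epsilon/k}$. Below, $\xi$ is any $\{\pm\Delta\}^k$-admissible vector of finite bias.

\textbf{Step 1: if $\sigma_k\to\infty$ and $\epsilon/k\to0$, then $L_k^\pm(\Delta)\ge(\kappa-o(1))\sigma_k$.}
Fix $\theta\in(0,1)$ and $B\ge\zeta$. Take a smooth $\chi:\R\to[0,1]$ with compact support in $(-2\theta,3B)$, equal to $1$ on $[-\theta,B]$, and with $|\chi'|\le1/B$ on $[B,\infty)$. Let $w(x)=\chi(x)s(x+2\theta)$, extended by zero. Since $s(x)=O(\sqrt x)$ at infinity, we can fix $B$ so large that $|\chi'(x)s(x+2\theta)|\le2\theta$ for $x\ge B$. By $\chi^2\le\chi$ and \eqref{eq:airy}, for $x\ge-\theta$,
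\[
-w'-\tfrac12w^2\ge-2\theta+2\chi(x)(\zeta-2\theta-x)\ge2(\zeta-3\theta-x).
\]
The left side is bounded on $\R$. So for $x<-\theta$ it is at least $2(\zeta-3\theta-x)-C_\theta|x|$.

Apply Lemma~\ref{lem:fisher} with $r=\sigma_k\sqrt I\to\infty$. Markov's inequality gives $\P[X<-y]\le e^{-ry}$, so $\E[X_-]\le1/r\to0$. Therefore
\[
2(\zeta-3\theta-\E[X])\le I/2+o(1)=2\zeta/3+o(1).
\]
The bias is $r\,\E[X]\ge\sigma_k\sqrt I\,(2\zeta/3-3\theta-o(1))$. Let $\theta\downarrow0$.

\textbf{Step 2: the case $\sigma_k\to\infty$.}
Write $\Lambda=\kappa\sigma_k+\Delta\log(1+\Delta)/h$. Independent Airy noises with budgets $\epsilon/k$ are $[-\Delta,\Delta]^k$-admissible. By \eqref{eq:airybias} their bias is at most
\begin{equation}\label{eq:ub}
\Lambda+C\Delta\log(2+\sigma_k/\Delta).
\end{equation}
For $\Delta\ge1$, apply Lemma~\ref{lem:scale} with $j=\lfloor h^{-1}\log\Delta\rfloor$. We have $\sum_{i<j}\epsilon e^{hi}\le\beta\epsilon\Delta$ and $e^{-hj}\Delta\ge1$, so
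\begin{equation}\label{eq:lb}
L_k^\pm(\Delta)\ge\Delta L_k^\pm(1)+\Delta\log(1+\Delta)/h-C\Delta .
\end{equation}
By passing to subsequences, it suffices to consider three cases.
\begin{itemize}
\item If $\sigma_k/\Delta$ is bounded, then $\Delta\to\infty$ and $\sigma_k=O(\Delta)=o(\Lambda)$. Use \eqref{eq:lb} with $L_k^\pm(1)\ge0$.
\item If $\sigma_k/\Delta\to\infty$ and $\Delta\ge1$, then Step~1 at sensitivity $1$ gives $L_k^\pm(1)\ge(\kappa-o(1))\sigma_k/\Delta$. Insert this in \eqref{eq:lb}.
\item If $\sigma_k/\Delta\to\infty$ and $\Delta<1$, then $\Lambda\sim\kappa\sigma_k$ and Step~1 applies directly.
\end{itemize}
In each case $L_k^\pm(\Delta)\ge(1-o(1))\Lambda$, and the error term in \eqref{eq:ub} is $o(\Lambda)$.

\textbf{Step 3: the case $\sigma_k\to0$ and $\epsilon/k\to0$.}
The upper bound is \eqref{eq:gaussub}. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $B>0$ and $w(x)=-x\chi(x/B)$,
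\[
-w'-\tfrac12w^2\ge1-\bigl(\tfrac12+CB^{-2}\bigr)\min\{x^2,4B^2\}.
\]
Lemma~\ref{lem:fisher} with $r=\sigma_k$ gives $\E\min\{X^2,4B^2\}\ge(1+2CB^{-2})^{-1}-o(1)$. By \eqref{eq:basic}, the bias is at least
\[
\E[e^{-\sigma_kX}-1+\sigma_kX]\ge\tfrac12\sigma_k^2\,e^{-2B\sigma_k}\,\E\min\{X^2,4B^2\}.
\]
Divide by $\sigma_k^2/2$, take the limit, and then let $B\to\infty$.
\end{proof}

\subsection{The price up to absolute constants}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
All constants here are absolute. Put $m=\alpha\epsilon$ and $u=\Delta/\epsilon$. For $u\le1$ put $\omega=\min\{m,1/(1-u)\}$, with $\omega=m$ at $u=1$. Since $\alpha\ge2$, we have $\alpha/2\le\beta<1/h<\alpha$.

\textbf{Upper bound for $m\le16$.}
Here $\alpha\Delta\log(2+1/m)=\sigma\sqrt{2m}\,\log(2+1/m)\le C\sigma$. By \eqref{eq:airybias} and \eqref{eq:gaussub}, the better of the two mechanisms has bias at most
\[
C\bigl(\min\{\sigma^2,\sigma\}+\alpha\Delta\log(1+\alpha\Delta)\bigr).
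\]
For $m\le1$ this is the claim. For $1<m\le16$ we have $\sigma=u\sqrt{m/2}$ and $\alpha\Delta=mu$, so this bound and $\Phi$ are both within constant factors of $u\log(1+u)$.

\textbf{Upper bound for $m>16$.}
Let $a=\epsilon-2/\beta$. Then $\epsilon(1-4/m)\le a\le\epsilon\le1$ and $a>6/\beta>h$. By \eqref{eq:tailH}, for $|t|\le1$,
\[
\log H_{V_a}(t)\le\log4+a\beta+a/2\le\beta\epsilon-2+\log4+1/2<\beta\epsilon .
\]
So $\Delta V_a+\log\E[e^{\Delta V_a}]$ is admissible, with bias $\log\E[e^{\Delta V_a}]$.

If $u\le1-8/m$, then $\omega=1/(1-u)$, $a-\Delta\ge\epsilon(1-u)/2$ and $a+\Delta\ge\epsilon/2$. By \eqref{eq:tailS} the bias is at most $\log(1+8u^2\omega)$. This is at most $Cu^2\log(1+\omega)$, since either $u\ge1/2$ or $1\le\omega\le2$.

If $u>1-8/m$, then $u>1/2$ and $2\Delta/a-2\le8\max\{(u-1)_+,4/m\}$. The increasing function $\bar g(y)=y\log(1+y)$ satisfies $g(1+y)\le\bar g(y)\le y^2$ and $\bar g(8y)\le64\bar g(y)$ for $y\ge0$. Since $a/h\le m$, \eqref{eq:tailM} bounds the bias by
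\[
32m\bigl(\bar g((u-1)_+)+16/m^2\bigr)+\log(4\sqrt{\pi m})\le C\bigl(m(u-1)_+\log u+\log(1+m)\bigr).
\]
For $u\ge1$ this is $C\Phi$. For $u<1$ it is at most $C\Phi$ because $\omega\ge m/8$ and $u>1/2$.

For the lower bounds, let $\xi$ be $\{\pm\Delta\}$-admissible with finite bias $b$.

\textbf{Lower bound from the spread of the noise.}
Let $\tau=\TV(\xi+\Delta,\xi)$, and let $Y$ be the density of the law of $\xi+\Delta$ with respect to that of $\xi$, evaluated at $\xi$. The function $F(y)=(1+y)^\alpha-1-\alpha y$ is convex and nonnegative on $[-1,\infty)$, with $F(0)=0$. As $\tau=\E(Y-1)_+$,
\[
F(\tau)\le\E F((Y-1)_+)\le\E F(Y-1)\le e^{\beta\epsilon}-1 .
\]
If $m\le1$, this gives $\alpha\beta\tau^2/2\le2\beta\epsilon$. If $m>1$, use $(1+\tau)^\alpha\ge(1+\alpha\tau/2)^2\ge2\alpha\tau$ to get $(1+\tau)^\alpha\le2e^{\beta\epsilon}$. Then $\tau\log2\le\log(1+\tau)\le\epsilon+(\log2)/\alpha$. In both cases
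\[
\tau\le3\tau_0,\qquad\tau_0:=\max\{\epsilon,\sqrt{\epsilon/\alpha}\}.
\]
Pinsker's inequality also gives $\tau\le\sqrt{\epsilon/2}<3/4$.

Comparing distribution functions shows that $\P[x-\Delta<\xi\le x]\le\tau$ for all $x$. Let $N=\max\{1,\lfloor1/(6\tau_0)\rfloor\}$. Then $N\ge1/(12\tau_0)$ and $N\tau\le3/4$, so $\P[|\xi|\ge N\Delta/2]\ge1/4$. By \eqref{eq:basic} and $e^z-1-z\ge\min\{z^2,|z|\}/e$,
\begin{equation}\label{eq:lb1}
b\ge c\min\{\sigma^2,\sigma\}\quad(m\le1),\qquad b\ge c\min\{u^2,u\}\quad(m>1).
\end{equation}

\textbf{Lower bound from the far tail.}
For $\Delta\ge\epsilon$, Lemma~\ref{lem:scale} and \eqref{eq:g} give
\begin{equation}\label{eq:lb2}
b\ge\int_0^\infty(\Delta-\epsilon e^{hx})_+\,\d x=\frac\epsilon h\,g(u)\ge\frac\alpha4(\Delta-\epsilon)\log\frac\Delta\epsilon .
\end{equation}
Suppose $m\le1$. Then $\xi$ is also admissible for the budget $1/\alpha$. If $\alpha\Delta\ge2$, \eqref{eq:lb2} at that budget gives $b\ge c\,\alpha\Delta\log(1+\alpha\Delta)$. If $\alpha\Delta<2$, the same bound follows from \eqref{eq:lb1}, because $\alpha\Delta\le\sqrt2\,\sigma$. Together with \eqref{eq:lb1}, this settles the case $m\le1$.

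\textbf{Lower bound near the transition.}
Let $m>1$ and $1/2\le u\le1$. Put $Z=-\xi$ and $z_0=-2(b+1)$. By \eqref{eq:basic} and Markov's inequality, $\P[Z\ge z_0]\ge1/2$. Apply \eqref{eq:chain} to the laws of $Z-i\Delta$. For integers $j\ge0$ with $hj\le1$, using $e^{hj}-1\le hj+(hj)^2$ and $\beta h<1$, we get
\[
-\log\P[Z\ge z_0+j\Delta]\le2+\epsilon j+\epsilon hj^2 .
\]
Let $J=\lfloor\sqrt\omega/(2\epsilon)\rfloor$. Then $hJ\le1$, $(\epsilon-\Delta)J\le1/2$ and $\epsilon hJ^2\le1/2$. Since $\Delta\le1$,
\[
1\ge\int_\R e^z\,\P[Z\ge z]\,\d z\ge\sum_{j=0}^J\Delta e^{z_0+(j-1)\Delta}\,\P[Z\ge z_0+j\Delta]\ge(J+1)\Delta e^{z_0-4}\ge\frac{\sqrt\omega}4e^{-2b-6}.
\]
So $b\ge\frac14\log\omega-4$. Since also $b\ge c$ by \eqref{eq:lb1}, we obtain $b\ge c\log(1+\omega)$.

This proves the lower bound for $m>1$ and $1/2\le u\le1$. For $u<1/2$ we have $\omega\le2$, and \eqref{eq:lb1} suffices. For $u>1$, Lemma~\ref{lem:scale} gives $L_1^\pm(\Delta)\ge L_1^\pm(\epsilon)\ge c\log(1+m)$, which we average with \eqref{eq:lb2}.
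\end{proof}

\subsection{Applications}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Choose a version of $\ell=\log(\d Q/\d P)$ with all its values in $\mathcal R$. Then $S(D')-S(D)\in T$ for all neighbors. For any $T$-admissible $\xi$, the e-value $e^{S-\xi}$ is therefore private and has e-power $n\KL(Q\Mid P)-\E[\xi]$. This proves the inequality for every $n$. Lemma~\ref{lem:converse}(a), applied to nearly optimal mechanisms, gives the limit.

If $\mathcal R$ has finite diameter $\Delta$, it is compact, so $\{\pm\Delta\}\subset T\subset[-\Delta,\Delta]$. The second inclusion is an equality if $\mathcal R$ is an interval. Suppose instead that $T$ is unbounded and that some $\xi$ is $T$-admissible. Take a bounded interval $B$ with $\P[\xi\in B]\ge1/2$. By \eqref{eq:holder}, $\P[\xi\in B+t]\ge2^{-\alpha/\beta}e^{-\epsilon}$ for all $t\in T$, which is impossible. Hence $L(T)=\infty$.
\end{proof}

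\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $\ell(x)=\theta x-\theta^2/2$ and $S(X)=\sum_i\ell(X_i)$.

\textbf{Achievability.} Let $B=\sqrt{2\log n}$, and let $\bar\ell(x)$ be $\ell$ evaluated at the projection of $x$ onto $[-B,\theta+B]$. Gaussian tail bounds give
\[
\E_P[e^{\bar\ell}]\le1+P((-\infty,-B))\le1+\frac1n,\qquad \E_Q[\bar\ell]\ge\frac{\theta^2}2-\frac\theta n .
\]
So $E=\exp(\sum_i\bar\ell(X_i)-1)$ is an e-value with e-power at least $n\theta^2/2-\theta-1$ and log-sensitivity $\Delta=\theta(2B+\theta)$. By Theorem~\ref{thm:airy}, privatizing it costs at most $(1+o(1))\Delta\log\Delta/h=(1+o(1))\,\theta B\log\log n/h$.

\textbf{Converse.} Fix $\eta\in(0,1)$, and now put
\[
B=(1-\eta)\sqrt{2\log n},\qquad\Delta=2\theta B,\qquad j=\lfloor h^{-1}\log\Delta\rfloor,\qquad z=-(1-\eta)j\Delta .
\]
Let $M_n$ be any private e-values, let $X\sim Q^n$, and set $Z_n=\log M_n(X)-S(X)$. We claim that $\P[Z_n\ge z]\to0$.

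The sets $U=(\theta+B,\infty)$ and $U'=(-\infty,\theta-B)$ have the same $Q$-probability $\pi$, and $n\pi\ge n^\eta$ for large $n$. Apply the move of Lemma~\ref{lem:move}(a) $j$ times in succession to obtain $X'$. Markov kernels contract total variation, so $\TV(X',X)\le3jn^{-\eta/2}\to0$. With probability tending to one, $X$ has at least $j$ records in $U$, and then $S(X')\le S(X)-j\Delta$.

For a fixed dataset $x$, let $p(x)=\P[\log M_n(x)\ge S(x)+z]$ and $\bar M(x)=e^{-S(x)}\E[M_n(x)]$. Suppose the claim fails. Then for some $c>0$ and infinitely many $n$ we have $\E[p(X)]\ge2c$, and hence $\P[p(X)\ge c]\ge c$. On the event $p(X)\ge c$, inequality \eqref{eq:chain} and $e^{hj}\le\Delta$ give
\[
\P\bigl[\log M_n(X')\ge S(X)+z\bigm|X,X'\bigr]\ge e^{-C\Delta},\qquad C=\log(1/c)+\beta\epsilon .
\]
So with probability at least $c-o(1)$,
\[
\bar M(X')\ge e^{z+j\Delta-C\Delta}=e^{(\eta j-C)\Delta}\to\infty .
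\]
Since $\TV(X',X)\to0$, the same holds for $\bar M(X)$. But validity says that $\E[\bar M(X)]\le1$, which contradicts Markov's inequality. This proves the claim.

By \eqref{eq:basic}, the loss of e-power is $-\E[Z_n]\ge(1-o(1))|z|-1$. Finally, $|z|\sim(1-\eta)^2\theta\sqrt{2\log n}\,\log\log n/h$. Let $\eta\downarrow0$.
\end{proof}

\section{Additional theoretical results}

\subsection{Gaussian and Laplace noise are never optimal}\label{app:strict}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(iii)]
Let $p$ be the noise density of either mechanism, and let $\gamma$ be a bounded function with compact support. Since $p$ is continuous and positive, as $\lambda\to0$ we have, uniformly in $|t|\le\Delta$,
\[
H_{p+\lambda\gamma}(t)=H_p(t)+\lambda J(t)+O(\lambda^2),\qquad
J(t)=\int\gamma(x)\Bigl[\alpha\Bigl(\frac{p(x)}{p(x+t)}\Bigr)^{\beta}-\beta\Bigl(\frac{p(x-t)}{p(x)}\Bigr)^{\alpha}\Bigr]\d x .
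\]
Fix a compact interval of positive length lying more than $\Delta$ to the right of the mode of $p$. On this interval, $x$ is not in the linear span of
\[
1,\qquad e^{-x},\qquad e^{\pm\beta\Delta x/\sigma^2},\qquad e^{\pm\alpha\Delta x/\sigma^2}.
\]
On the interval, let $\gamma$ be the $L^2$ projection of $x$ onto this span, minus $x$. Set $\gamma=0$ elsewhere. Then $\gamma$ is orthogonal to the listed functions, and $\int x\gamma<0$.

In the Laplace case the bracket in $J(t)$ is constant on the interval, so $J\equiv0$. In the Gaussian case it is a linear combination of $e^{\beta tx/\sigma^2}$ and $e^{\alpha tx/\sigma^2}$. So $J(\pm\Delta)=0$, and by smoothness $|J(t)|\le C(\Delta-|t|)$. In that case we also have
\[
H_p(t)=e^{\beta\epsilon t^2/\Delta^2}\le e^{\beta\epsilon}-c(\Delta-|t|).
\]
In both cases, for small $\lambda>0$, the function $p+\lambda\gamma$ is a probability density with $H_{p+\lambda\gamma}(t)\le e^{\beta\epsilon}+C\lambda^2$ for all $|t|\le\Delta$.

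Let $\tilde p$ be the noise density of the same mechanism at a slightly smaller budget $\tilde\epsilon<\epsilon$. In the Laplace case its scale is still below $1$, by continuity. Consider
\[
p_\lambda=(1-C'\lambda^2)(p+\lambda\gamma)+C'\lambda^2\tilde p,\qquad C'=\frac{C}{e^{\beta\epsilon}-e^{\beta\tilde\epsilon}} .
\]
Joint convexity gives $H_{p_\lambda}(t)\le e^{\beta\epsilon}$ for $|t|\le\Delta$, and $\int e^{-x}p_\lambda=1$. So $p_\lambda$ is admissible. Its mean is $\int xp+\lambda\int x\gamma+O(\lambda^2)$, which is less than $\int xp$ for small $\lambda>0$.
\end{proof}

\end{document}
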